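\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bD{{\mathbf D}}
\def\bG{{\mathbf G}}
\def\bH{{\mathbf H}}
\def\bI{{\mathbf I}}
\def\bP{{\mathbf P}}
\def\bW{{\mathbf W}}
\def\bv{{\mathbf v}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\hA{{\widehat{\mathbf A}}}
\def\hL{{\widehat{\mathbf L}}}
\def\gW{{\mathcal W}}
\def\sR{{\mathbb R}}

\title{\textbf{A short proof of frequency dominance \\ for graph framelet convolution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Shi, Shao and Gao showed that the linearized Haar framelet convolution is low-frequency-dominant when its high-pass weight has magnitude at most one, and can be high-frequency-dominant when that weight is large. We give a short, self-contained proof. The layer is a GCN layer plus a multiple of one fixed filter, so the triangle inequality and monotonicity locate the dominant frequency, for every number of scales and both signs of the weight at once. The argument gives an explicit threshold for the weight and identifies the graphs on which the high-frequency statement holds. A largest Laplacian eigenvalue of at least $9/8$ is sufficient, while $10/9$ is not. The same proof covers non-commuting weight matrices and the spectral framelet convolution.
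\end{abstract}

\section{Introduction}

Framelet-based graph neural networks (GNNs) \cite{zheng,chen} split a signal into low-pass and high-pass bands and give each band its own weights. One way to judge the benefit is to ask which graph frequency survives after many layers. Following \cite{digiovanni}, a model is called low-frequency-dominant (LFD) if the lowest frequency prevails and high-frequency-dominant (HFD) if the highest does. The first behavior is associated with homophilic graphs and the second with heterophilic ones.

The main theorem of Han, Shi, Shao and Gao \cite[Theorem 1]{han} says that the spatial Haar framelet convolution is capable of both. With low-pass weight $1$ and high-pass weight $w$ (their $\lambda^W$), it is LFD when $|w|\le 1$, and it can be HFD when $|w|$ is large enough. Their proof vectorizes the dynamics, expands it in a Kronecker eigenbasis, and examines the trigonometric filters for one scale and then for two. It then takes the limit of the normalized features, assuming a simple top eigenvalue, and returns to the energy through a subsequence criterion from \cite{digiovanni}. The decisive inequality, that the top frequency has the largest gain, is asserted there without verification, and a footnote warns that it may fail when that frequency is close to $1$.

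In this paper we prove the theorem, including that inequality, with fewer ingredients. Our contributions are the following.
\begin{itemize}
\item We give one argument for any number of scales (Theorem \ref{thm_main}). It needs no vectorization, no limit of the features, no subsequence criterion and no assumption on multiplicities. The individual high-pass filters never enter.
\item The argument produces a number $\gamma$ attached to the graph, and the dynamics is HFD once $\gamma>0$ and $|w-1|>2/\gamma$. We show that the condition $\gamma>0$ is also necessary (Proposition \ref{prop_necessary}), so the shorter proof loses no generality.
\item Replacing absolute values by norms, we obtain the result for non-commuting weights (Theorem \ref{thm_matrix}) and recover its spectral counterpart \cite[Theorem 3]{han} (Theorem \ref{thm_spectral}).
\end{itemize}

\paragraph{Organization.}
Section \ref{sect_related} describes earlier work and what we take from it, and Section \ref{sect_prelim} fixes notation. The whole proof of the main theorem is in Section \ref{sect_main}. Section \ref{sect_general} treats sharpness and matrix weights, and Section \ref{sect_spectral} treats the spectral convolution. The main proof depends on neither.

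\section{Related works}\label{sect_related}

\paragraph{Frequency dominance and power iteration.}
Di Giovanni et al.\ \cite{digiovanni} introduced LFD and HFD dynamics and interpreted the normalized Dirichlet energy as a Rayleigh quotient. Maskey et al.\ \cite{maskey} studied dominance of intermediate frequencies. The closest earlier simplification is due to Roth \cite{roth}, who derives over-smoothing from the power method by way of Kronecker products and the Jordan form. That reduction starts from a known dominant eigenvalue, and for framelets the difficulty is to find out which eigenvalue dominates. Our passage to the limit is also the power method, in its classical Rayleigh quotient form for symmetric matrices \cite{parlett}, and we claim no novelty for that step.

\paragraph{Framelet convolutions.}
The Haar-type filters come from \cite{dong}, the spectral convolution from \cite{zheng}, and the spatial one from \cite{chen}. The analysis of \cite{han} is quoted in \cite{shi}, and an analogue for heat kernel filters with a monotone combined response appears in \cite{shao}. We know of no later proof for the spatial convolution, whose gain is not monotone. From \cite{han} we take the frequency response $g$ below, the use of tightness to merge bands, and in essence the inequality for the LFD case. What we add is the comparison that settles the HFD case and the resulting criterion on the graph.

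\section{Preliminaries}\label{sect_prelim}

\paragraph{Graphs and their frequencies.}
As in \cite{han}, graphs are undirected and unweighted, with $n$ nodes and a self-loop at each node. Write $\bA=(a_{ij})$ and $\bD$ for the adjacency and degree matrices, $\hA=\bD^{-1/2}\bA\bD^{-1/2}$ and $\hL=\bI_n-\hA$. Let $\Sigma$ be the set of distinct eigenvalues of $\hL$, let $\rho=\max\Sigma$, and let $\bP_\lambda$ be the orthogonal projection onto the eigenspace of $\lambda$. For a function $f$ we put $f(\hL)=\sum_{\lambda\in\Sigma}f(\lambda)\bP_\lambda$. We use the standard facts
\[
0\in\Sigma\subset[0,2).
\]
They follow from $\bx^\top(\bI_n\mp\hA)\bx=\frac12\sum_{i,j}a_{ij}(y_i\mp y_j)^2$ for $\bx=\bD^{1/2}\by$. With the minus sign the sum is nonnegative and vanishes for constant $\by$. With the plus sign the self-loops make it positive for $\by\ne0$.

\paragraph{Haar framelets.}
The Haar transform with $J\ge1$ scales consists of the low-pass matrix $\gW_{0,J}=f_0(\hL)$ and the high-pass matrices $\gW_{1,j}=f_j(\hL)$, $1\le j\le J$, where
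\[
f_0(\lambda)=\prod_{k=1}^J\cos x_k,\qquad f_j(\lambda)=\sin x_j\prod_{k=j+1}^J\cos x_k,\qquad x_k=\frac{\lambda}{2^{k+2}}.
\]
For $J=1,2$ these are the matrices in the proof of \cite[Theorem 1]{han}. The sum of the high-pass squares telescopes, which is the tightness of the frame:
\begin{equation}\label{eq_s}
s(\lambda):=\sum_{j=1}^Jf_j(\lambda)^2=1-f_0(\lambda)^2=1-\prod_{k=1}^J\cos^2x_k.
\end{equation}
On $[0,2]$ the function $s$ is strictly increasing, with $s(0)=0$ and $s<1$.

\paragraph{Dirichlet energy and frequency dominance.}
A signal $\bH\in\sR^{n\times c}$ has Dirichlet energy $E(\bH)=\frac12\mathrm{tr}(\bH^\top\hL\bH)$. With $\|\cdot\|$ the Frobenius norm, the normalized energy of $\bH\neq0$ is half a weighted mean of the frequencies:
\begin{equation}\label{eq_mean}
2E\Big(\frac{\bH}{\|\bH\|}\Big)=\frac{\sum_{\lambda\in\Sigma}\lambda\,\|\bP_\lambda\bH\|^2}{\sum_{\lambda\in\Sigma}\|\bP_\lambda\bH\|^2}.
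\end{equation}

\begin{definition}[\cite{digiovanni,han}]
A sequence of nonzero signals $\bH(\ell)$ is LFD if $E(\bH(\ell)/\|\bH(\ell)\|)$ tends to $0$ as $\ell\to\infty$, and HFD if it tends to $\rho/2$.
\end{definition}

\begin{remark}[Exceptional inputs]
As in \cite{digiovanni}, these properties are asserted of a model for almost every input. This convention is implicit in \cite[Theorem 1]{han} and cannot be avoided, because an input lying in a single eigenspace of $\hL$ never leaves it. Theorem \ref{thm_main} names the excluded inputs, which form a proper linear subspace.
\end{remark}

\section{Dirichlet energy and dominant frequency of framelet convolution}\label{sect_main}

The model analyzed in \cite{han} is the linearized spatial framelet convolution
\begin{equation}\label{eq_model}
\bH(\ell+1)=\gW_{0,J}^\top\hA\gW_{0,J}\bH(\ell)\bW_{0,J}+\sum_{j=1}^J\gW_{1,j}^\top\hA\gW_{1,j}\bH(\ell)\bW_{1,j}.
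\end{equation}
A stepsize multiplying the right-hand side would cancel on normalization, so we omit it. Define
\[
\phi(\lambda)=|1-\lambda|\,s(\lambda),\qquad \gamma=\phi(\rho)-\max_{\lambda\in\Sigma,\ \lambda<1}\phi(\lambda).
\]
Thus $\phi$ is the gain of the high-pass bands alone, and $\gamma$ is the margin by which they favor $\rho$ over the frequencies below $1$.

\begin{theorem}\label{thm_main}
Let $J\ge1$, $w\in\sR$, $\bW_{0,J}=\bI_c$ and $\bW_{1,j}=w\bI_c$ for $1\le j\le J$.
\begin{enumerate}[(i)]
\item If $|w|\le1$, then \eqref{eq_model} is LFD for every input with $\bP_0\bH(0)\ne0$.
\item If $\gamma>0$ and $|w-1|>2/\gamma$, then \eqref{eq_model} is HFD for every input with $\bP_\rho\bH(0)\ne0$.
\item Every graph with $\rho\ge9/8$ has $\gamma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
All the $n\times n$ matrices in \eqref{eq_model} are functions of $\hL$. By \eqref{eq_s}, therefore, $\bH(\ell+1)=g(\hL)\bH(\ell)$ with
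\[
g(\lambda)=(1-\lambda)\,b(\lambda),\qquad b(\lambda)=1+(w-1)s(\lambda).
\]
For $\bH=\bH(\ell)$, the weight of $\lambda$ in \eqref{eq_mean} is $g(\lambda)^{2\ell}\|\bP_\lambda\bH(0)\|^2$. Suppose that $|g|$ has a unique maximizer $\mu$ on $\Sigma$ and that $\bP_\mu\bH(0)\ne0$. Dividing all weights by $g(\mu)^{2\ell}\ge g(0)^{2\ell}=1$, we see that \eqref{eq_mean} tends to $\mu$. It remains to find the maximizer.

\paragraph{(i) Small weight.}
Since $b(\lambda)$ lies between $1$ and $w$, we have $|g(\lambda)|\le|1-\lambda|<1=g(0)$ for $0<\lambda<2$. Hence $\mu=0$.

\paragraph{(ii) Large weight.}
The hypothesis $\gamma>0$ forces $\rho>1$. By the triangle inequality, $|g|$ differs from $|w-1|\,\phi$ by at most $1$ on $[0,2]$. So every $\lambda\in\Sigma$ with $\lambda<1$ satisfies
\[
|g(\rho)|-|g(\lambda)|\ \ge\ |w-1|\,\gamma-2\ >\ 0.
\]
The case $\lambda=0$ gives $|b(\rho)|\ge|g(\rho)|>1=b(0)$. As $b$ is monotone, it follows that $|b|\le|b(\rho)|$ on $[0,\rho]$. For $1\le\lambda<\rho$ we then get $|g(\lambda)|\le(\lambda-1)|b(\rho)|<|g(\rho)|$. Hence $\mu=\rho$.

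\paragraph{(iii) Positivity of the margin.}
Write $\sum_kx_k^2=\kappa\lambda^2$, so that $\frac1{64}\le\kappa<\frac1{48}$. From $\sin x_k\le x_k\le\tan x_k$ we have $1-x_k^2\le\cos^2x_k\le(1+x_k^2)^{-1}$. Taking products gives $1-\kappa\lambda^2\le1-s(\lambda)\le(1+\kappa\lambda^2)^{-1}$ on $[0,2]$. Since $\phi$ increases on $[1,2]$, for $0\le\lambda\le1$ we obtain
\[
\phi(\lambda)\le\kappa\lambda^2(1-\lambda)\le\frac{4\kappa}{27}<\frac{4\kappa}{26}<\frac18\cdot\frac{\kappa}{64/81+\kappa}\le\phi(9/8)\le\phi(\rho).\qedhere
\]
\end{proof}

\begin{remark}
Part (iii) applies, for example, to every even cycle, where the alternating signal has frequency $4/3$. So both dynamics do occur. The last display also gives $\gamma>4\kappa/702\ge1/11232$. Hence the single threshold $|w|\ge22465$, which we have not optimized, works for all $J$ and all graphs with $\rho\ge9/8$.
\end{remark}

\begin{remark}[Other filters]
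Parts (i) and (ii) use only tightness and the fact that $s$ is nondecreasing with $s(0)=0$. They hold unchanged for any filter bank with these properties and any number of high-pass filters.
\end{remark}

\section{Sharpness and generalized weights}\label{sect_general}

The concluding section of \cite{han} asks for necessary conditions, and notes that its analysis is limited to weight matrices with common eigenspaces. The proof above bears on both points.

\subsection{The condition on the graph is necessary}

If all edges are self-loops, then $\hL=0$ and the dynamics is trivially both LFD and HFD. For every other graph we have the following converse to Theorem \ref{thm_main}(ii).

\begin{proposition}\label{prop_necessary}
Take the weights of Theorem \ref{thm_main} on a graph with an edge between two distinct nodes. If $\gamma\le0$, then for each $w\ge1$ and almost every input, \eqref{eq_model} is not HFD. Consequently, $\gamma>0$ holds if and only if, for all sufficiently large $|w|$, the dynamics is HFD for almost every input.
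\end{proposition}

\begin{proof}
Let $\by$ be $1$ and $-1$ at the two ends of the edge and $0$ elsewhere. Then $\bx=\bD^{1/2}\by$ has $\bx^\top\hA\bx=\by^\top\bA\by=0$, so $\rho\ge1$.

We claim that $|g(\mu)|>|g(\rho)|$ for some $\mu\in\Sigma$. If $\rho=1$, take $\mu=0$. If $\rho>1$, then $\gamma\le0$ provides $\mu<1$ in $\Sigma$ with $\phi(\mu)\ge\phi(\rho)>0$. Since $s(\mu)<s(\rho)$, this forces $1-\mu>\rho-1$. For $w\ge1$ we have $|g(\lambda)|=|1-\lambda|+(w-1)\phi(\lambda)$, and the claim follows.

Whenever $\bP_\mu\bH(0)\ne0$, the share of $\rho$ in the mean \eqref{eq_mean} thus tends to zero, and the upper limit of the mean is at most $\max(\Sigma\setminus\{\rho\})<\rho$. The last assertion follows by combining this with Theorem \ref{thm_main}(ii).
\end{proof}

\begin{remark}[$9/8$ cannot be lowered to $10/9$]
Take the cells of a $5\times5$ board as nodes, adjacent when they share a row or a column. Counting the self-loop, each degree is $9$. We have $\bA=5\mathbf R+5\mathbf C-\bI_{25}$, where $\mathbf R$ and $\mathbf C$ are the commuting projections that average over rows and over columns. The eigenvalues of $\bA$ are $9,4,-1$, so
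\[
\Sigma=\{0,\ 5/9,\ 10/9\},\qquad 9\gamma=s(10/9)-4s(5/9).
\]
For $0<\lambda\le1$ and $j\ge1$ we have $0<f_j(2\lambda)<2f_j(\lambda)$, because the sine less than doubles and the cosines decrease. Thus $s(2\lambda)<4s(\lambda)$ and $\gamma<0$ for every $J$. Since $|g|$ is within $1$ of $|w-1|\phi$, the middle frequency $5/9$ dominates for all large $|w|$, of either sign. This is a concrete instance of the failure anticipated in the footnote of \cite{han}.
\end{remark}

\subsection{Non-commuting weight matrices}

Write $\|\cdot\|_2$ for the operator norm. The limiting step in the proof of Theorem \ref{thm_main} has the following matrix form.

\begin{lemma}\label{lem_matrix}
Suppose $\bP_\lambda\bH(\ell+1)=\bP_\lambda\bH(\ell)\bG_\lambda$ for all $\lambda\in\Sigma$ and $\ell\ge0$, with each $\bG_\lambda\in\sR^{c\times c}$ symmetric. If $\|\bG_\lambda\|_2$ has a unique maximizer $\mu$ on $\Sigma$ and $\bG_\mu\ne0$, then $E(\bH(\ell)/\|\bH(\ell)\|)\to\mu/2$ for almost every input.
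\end{lemma}

\begin{proof}
Let $\bv$ be a unit eigenvector of $\bG_\mu$ with eigenvalue $\pm\|\bG_\mu\|_2$. Then
\[
\|\bP_\mu\bH(\ell)\|\ge\|\bG_\mu\|_2^\ell\,\|\bP_\mu\bH(0)\bv\|,\qquad \|\bP_\lambda\bH(\ell)\|\le\|\bG_\lambda\|_2^\ell\,\|\bH(0)\|.
\]
Outside the proper subspace of inputs with $\bP_\mu\bH(0)\bv=0$, the share of $\mu$ in \eqref{eq_mean} tends to $1$.
\end{proof}

\begin{theorem}\label{thm_matrix}
Let $\bW_{0,J}=\bW_0$ and $\bW_{1,j}=\bW_1$ for all $j$, where $\bW_0,\bW_1$ are symmetric and $\|\bW_0\|_2=1$. For almost every input, \eqref{eq_model} is LFD if $\|\bW_1\|_2\le1$, and HFD if $\gamma>0$ and $\|\bW_1-\bW_0\|_2>2/\gamma$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem_matrix} with $\bG_\lambda=(1-\lambda)\bB(\lambda)$ and $\bB(\lambda)=\bW_0+s(\lambda)(\bW_1-\bW_0)$. In the first case $\|\bB(\lambda)\|_2\le1$ by convexity of the norm, so $\mu=0$. In the second, $\|\bG_\lambda\|_2$ is within $1$ of $\|\bW_1-\bW_0\|_2\,\phi(\lambda)$, so $\|\bG_\rho\|_2>\|\bG_\lambda\|_2$ for all $\lambda<1$ in $\Sigma$. In particular $\|\bB(\rho)\|_2>1=\|\bB(0)\|_2$. For $1\le\lambda<\rho$, the matrix $\bB(\lambda)$ lies on the segment from $\bB(0)$ to $\bB(\rho)$, whence $\|\bG_\lambda\|_2\le(\lambda-1)\|\bB(\rho)\|_2<\|\bG_\rho\|_2$. So $\mu=\rho$.
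\end{proof}

\section{The dominant frequency of the spectral framelet convolution}\label{sect_spectral}

With low-pass coefficient $1$ and high-pass coefficient $\theta$, the linearized spectral framelet convolution of \cite{zheng} reads
\begin{equation}\label{eq_spectral}
\bH(\ell+1)=\Big(\gW_{0,J}^\top\gW_{0,J}+\theta\sum_{j=1}^J\gW_{1,j}^\top\gW_{1,j}\Big)\bH(\ell)\bW.
\end{equation}
The factor $1-\lambda$ is now absent, and we recover \cite[Theorem 3]{han} with no condition on the graph.

\begin{theorem}\label{thm_spectral}
Let $J\ge1$ and let $\bW\ne0$ be symmetric. For almost every input, \eqref{eq_spectral} is LFD if $0\le\theta<1$ and HFD if $\theta>1$.
\end{theorem}

\begin{proof}
Use Lemma \ref{lem_matrix} with $\bG_\lambda=(1+(\theta-1)s(\lambda))\bW$. The scalar factor is positive on $[0,2]$. It strictly decreases if $\theta<1$ and strictly increases if $\theta>1$.
\end{proof}

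\section{Concluding remarks}

By tightness, a framelet layer with a common high-pass weight $w$ is $\hA+(w-1)\hA\,s(\hL)$, whatever the number of scales. For $|w|\le1$ it damps each nonzero frequency at least as much as $\hA$ does. For large $|w|$ the first term is a perturbation of norm one, and the sign of $\gamma$ tells whether the highest frequency prevails. Like the theorem of \cite{han}, these results concern linear layers with weights that do not change with depth. We have not treated nonlinear activations or different weights for different high-pass bands.

\begin{thebibliography}{10}

\bibitem{chen}
J.~Chen, Y.~Wang, C.~Bodnar, R.~Ying, P.~Li\`o, and Y.~G. Wang.
Dirichlet energy enhancement of graph neural networks by framelet augmentation.
arXiv:2311.05767, 2023.

\bibitem{digiovanni}
F.~Di~Giovanni, J.~Rowbottom, B.~P. Chamberlain, T.~Markovich, and M.~M. Bronstein.
Understanding convolution on graphs via energies.
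\emph{Transactions on Machine Learning Research}, 2023. arXiv:2206.10991.

\bibitem{dong}
B.~Dong.
Sparse representation on graphs by tight wavelet frames and applications.
\emph{Applied and Computational Harmonic Analysis}, 42(3):452--479, 2017.

\bibitem{han}
A.~Han, D.~Shi, Z.~Shao, and J.~Gao.
Generalized energy and gradient flow via graph framelets.
arXiv:2210.04124, 2022.

\bibitem{maskey}
S.~Maskey, R.~Paolino, A.~Bacho, and G.~Kutyniok.
A fractional graph Laplacian approach to oversmoothing.
In \emph{Advances in Neural Information Processing Systems}, volume~36, 2023. arXiv:2305.13084.

\bibitem{parlett}
B.~N. Parlett.
\emph{The Symmetric Eigenvalue Problem}.
SIAM, 1998.

\bibitem{roth}
A.~Roth.
Simplifying the theory on over-smoothing.
arXiv:2407.11876, 2024.

\bibitem{shao}
Z.~Shao, D.~Shi, A.~Han, Y.~Guo, Q.~Zhao, and J.~Gao.
Unifying over-smoothing and over-squashing in graph neural networks: A physics informed approach and beyond.
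arXiv:2309.02769, 2023.

\bibitem{shi}
D.~Shi, Z.~Shao, Y.~Guo, Q.~Zhao, and J.~Gao.
Revisiting generalized $p$-Laplacian regularized framelet GCNs: Convergence, energy dynamic and training with non-linear diffusion.
arXiv:2305.15639, 2023.

\bibitem{zheng}
X.~Zheng, B.~Zhou, J.~Gao, Y.~G. Wang, P.~Li\`o, M.~Li, and G.~Mont\'ufar.
How framelets enhance graph neural networks.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2102.06986.

\end{thebibliography}

\end{document}
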